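\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hN}{\widehat{\mathcal N}}
\newcommand{\hV}{\widehat V}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hu}{\widehat u}
\newcommand{\hk}{\widehat k}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\by}{\mathbf y}
\newcommand{\om}{\overline m}
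\newcommand{\E}{\mathbb E}

\title{Limits of Adaptive Regularization for Random Features:\\ Tight Oracle Ratios for Lepskii-Type Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lepskii-type rules tune kernel ridge regression with random features (KRR-RF) by comparing estimators along the regularization path. Wang, Chen and Wang showed that comparing neighbors is enough to attain the oracle learning rate over source and capacity classes. We ask whether this guarantee can be strengthened to a bound by the excess risk of the best estimator on the path. It cannot. With $n$ samples and $M$ features, their rule loses a worst-case factor of $\min\{M^{1/3},n^{2/3}\}$, up to logarithms.

No choice of grid or label-free thresholds removes the polynomial loss. We prove a lower bound for a class of monotone rules that contains all-pairs Lepskii rules, discrepancy principles and Mallows' $C_p$, and we give a neighboring rule that matches it up to logarithms. The bounds match for every feature budget, capacity exponent and level of uncertainty about the Gaussian noise variance. With the original discrepancy and unrestricted capacity and budget, the best ratio is $n^{2/5}$ if the variance is known within a factor of two, and $n^{1/5}$ if it is known exactly. Filtering the discrepancy lowers the ratio to $O(\log^4 n)$ without holding out any labels.
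\end{abstract}

\section{Introduction}

Random features make kernel ridge regression affordable on large samples by replacing the kernel with an $M$-dimensional Monte Carlo approximation \cite{RR07}. The resulting estimator, KRR-RF, is minimax optimal under source and capacity conditions, provided that $M$ is large enough and the ridge parameter $\lambda$ is matched to those conditions \cite{RR17}. Since the conditions are unknown, $\lambda$ must be chosen from the data.

Wang, Chen and Wang \cite{WCW} choose it by a neighboring early-stopping rule (NESR), which increases $\lambda$ until two adjacent estimators differ by more than a threshold. They prove that NESR attains the oracle learning rate up to logarithms. Two oracles appear in their paper. In the theory, the oracle is the value of $\lambda$ suited to the worst problem in a class. In the experiments, and in the argument against cross-validation, it is the value with the smallest test error on the problem at hand. The natural strengthening of their theorem is to compete with this second oracle. We determine how closely NESR, or any rule of its kind, can do so.

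\paragraph*{Related literature on oracle guarantees.}
Lepskii's principle \cite{Lep} was brought to kernel learning in \cite{DPR} and developed in \cite{LMP,BMM}. The weighted norm used by NESR appears in \cite{BMM}, and its grid comes from \cite{Lin}. These works prove class-wise rates or oracle-type inequalities. The benchmark in those inequalities is an \emph{upper bound} on the error, which can be far above the error itself. The multiscale discrepancy principle of \cite{NM} for random features also has a class-wise guarantee. For in-sample error with known noise variance, true oracle inequalities hold for Mallows' $C_p$ \cite{Kneip} and for aggregation \cite{BY}.

The closest negative results concern residual-based stopping. Fluctuations of the residual limit its range of adaptation \cite{BHR,CW}, and smoothing the residual reduces them \cite{BM,Sta,CW}. Our lower bound exploits the same fluctuations, and our rule borrows the smoothing idea. We also use the fact, familiar from benign overfitting \cite{BLLT}, that many weak directions can absorb noise at little cost in test error. Our risk decomposition is in the spirit of \cite{HKZ}. We know of no earlier lower bound on the out-of-sample oracle ratio that covers all grids and thresholds.

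\paragraph*{Our Contribution.}
We find the worst-case ratio between the excess risk of NESR and that of the best estimator on its own grid (Theorem~\ref{thm:nesr}). We then assign an \emph{order} $p$ to a selection rule, which measures how strongly its statistics can discount small eigenvalues. Standard Lepskii-type rules have order one or two. We prove a lower bound for all rules of order $p$ (Theorem~\ref{thm:lower}) and match it with a neighboring rule that does not know the capacity exponent (Theorem~\ref{thm:upper}). Table~\ref{tab} lists the main cases. The loss is polynomial at every fixed order and becomes polylogarithmic at order $\log n$.

\begin{table}[ht]
\centering
\caption{Worst-case oracle ratio under capacity exponent $\gamma\in(0,1]$. Every entry is tight up to powers of $\log n$. The case $\gamma=1$ places no restriction on the kernel beyond bounded features.}
\label{tab}
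\begin{tabular}{lcc}
\toprule
Rule & Variance known within factor 2 & Variance known exactly\\
\midrule
NESR & $M^{1/3}\wedge n^{2\gamma/(6-3\gamma)}$ & $M^{1/3}\wedge n^{2\gamma/(6-3\gamma)}$\\
Best rule of order 1 & $M^{1/4}\wedge n^{2\gamma/(8-3\gamma)}$ & $M^{1/9}\wedge n^{\gamma/(9-4\gamma)}$\\
Best rule of order 2 & $M^{1/5}\wedge n^{\gamma/(5-2\gamma)}$ & $M^{1/11}\wedge n^{\gamma/(11-5\gamma)}$\\
Best rule of order $\log n$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Write $\ell=\log n$. The letters $c,C$ denote positive universal constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $n\ge n_0$. The number $n_0$ is universal, except that in statements about NESR it may depend on that rule's constants $C_{ES}$ and $\delta$.

\subsection{The KRR-RF Estimator}

Let $K(x,x')=\int\phi(x,\omega)\phi(x',\omega)\,d\pi(\omega)$. Draw $\omega_1,\dots,\omega_M$ i.i.d.\ from $\pi$, independently of the i.i.d.\ sample $(x_i,y_i)_{i\le n}$. Put $\by=(y_i)_{i\le n}$ and
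\[
\varphi(x)=M^{-1/2}(\phi(x,\omega_j))_{j\le M},\quad
\Phi=n^{-1/2}(\varphi(x_1),\dots,\varphi(x_n)),\quad
\hS=\Phi\Phi^\top,\quad G=\Phi^\top\Phi .
\]
The estimator is $\widehat f_\lambda=\langle\hu_\lambda,\varphi(\cdot)\rangle$, where $\hu_\lambda=n^{-1/2}(\hS+\lambda)^{-1}\Phi\by$. Let $\rho_X$ be the law of the inputs, $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$, and $L_K$ the integral operator of $K$. The effective dimension and its empirical version are
\[
\cN(\lambda)=\Tr L_K(L_K+\lambda)^{-1},\qquad \hN(\lambda)=\Tr\hS(\hS+\lambda)^{-1}.
\]
Fix $\epsilon\in[0,1/2]$ and $\gamma\in(0,1]$.

\begin{assumption}\label{a1}
We have $|\phi|\le1$ and $y=f_\rho(x)+\sigma\xi$, where $|f_\rho|\le1$, $\xi\sim N(0,1)$ is independent of $x$, and $1-\epsilon\le\sigma^2\le1$.
\end{assumption}

\begin{assumption}\label{a2}
$\cN(\lambda)\le2\lambda^{-\gamma}$ for all $\lambda>0$.
\end{assumption}

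Let $\cP(\gamma,\epsilon)$ be the class of problems $(\rho_X,\phi,\pi,f_\rho,\sigma)$ satisfying both assumptions. The variance is known when $\epsilon=0$. Assumption~\ref{a2} is automatic when $\gamma=1$.

Let $\hmu_1,\dots,\hmu_n$ be the eigenvalues of $G$. In an orthonormal eigenbasis of $G$, write $\theta_j$ for the coordinates of $(f_\rho(x_i))_{i\le n}$. Then $\by$ has coordinates $\theta_j+\sigma\xi_j$, where the $\xi_j$ are i.i.d.\ standard normal given the inputs and features.

\subsection{The Neighboring Rule and Its Learning Rate}

We use the grid $\Lambda=\{\lambda_k=1/k:1\le k\le k_n\}$, where $k_n$ is any integer in $[n/\ell^2,n/\ell]$. This includes the grid of \cite{WCW} with $h=\kappa=1$ and fixed $\delta$, whose endpoint is of order $n/\ell$. NESR computes
\begin{equation}\label{eq:T}
T_k=\frac{n}{\lambda_{k-1}^2}\big\|(\hS+\lambda_{k-1})^{1/2}(\hu_{\lambda_{k-1}}-\hu_{\lambda_k})\big\|^2
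\end{equation}
and returns $\lambda_{ES}=\lambda_{\hk}$, where
\begin{equation}\label{eq:stop}
\hk=\max\big(\{1\}\cup\{2\le k\le k_n:T_k\ge\tau_k\}\big).
\end{equation}
With $\lambda=\lambda_{k-1}$ and $\delta_D=\delta/(5\lfloor n/4\rfloor)$, its thresholds are
\[
\tau_k=C_{ES}^2\log^4\!\frac{16}{\delta_D}\,
\Big[(n\lambda)^{-1/2}+\big(1+(n\lambda)^{-1/2}\big)\max\{\hN(\lambda),1\}^{1/2}\Big]^2 .
\]
We allow any fixed $C_{ES}>0$ and $\delta\in(0,1)$, and use only the consequence
\begin{equation}\label{eq:tauES}
\ell^3\big(1+\hN(\lambda_{k-1})\big)\le\tau_k\le\ell^5\big(1+\hN(\lambda_{k-1})\big).
\end{equation}
Suppose that the source condition $f_\rho=L_K^rh$ holds with $\|h\|_\rho$ bounded, $r\le1$ and $2r+\gamma>1$. Theorem~2 of \cite{WCW} then bounds $\|\widehat f_{\lambda_{ES}}-f_\rho\|_\rho^2$ by $n^{-2r/(2r+\gamma)}$ times logarithms, once $M$ is large enough.

\subsection{The Oracle Ratio}

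We compare a selected value $\hl>0$ with the best value on the grid through
\[
\cL(\lambda)=n\|\widehat f_\lambda-f_\rho\|_\rho^2,\qquad
\cQ(\hl)=\frac{1+\cL(\hl)}{1+\min_{\lambda\in\Lambda}\cL(\lambda)} .
\]
The added ones mean that excess risk below the parametric level $1/n$ is ignored.

\section{Method}

\subsection{Motivation and the Order of a Rule}

A \emph{rule} is a measurable choice $\hl=\hl(\by;\mathcal I)\in(0,\infty)$. The side information $\mathcal I$ consists of the inputs, the features, $\rho_X,\phi,\pi,\gamma,\epsilon$ and an independent random seed. Comparison rules share one property: larger discrepancies never lead to more regularization. The next definition keeps only this property.

\begin{definition}
For $p\ge1$, let $\mathcal F_p$ be the set of functions $w:[0,\infty)\to[0,\infty)$ such that $w(s)/s^p$ is nonincreasing on $(0,\infty)$. A rule has \emph{order $p$} if, for every $\mathcal I$ and all $\by,\by'\in\mathbb R^n$,
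\[
\by^\top w(G)\by\le\by'^\top w(G)\by'\ \text{ for all }w\in\mathcal F_p
\quad\Longrightarrow\quad \hl(\by;\mathcal I)\ge\hl(\by';\mathcal I).
\]
\end{definition}

A rule of order $p$ also has every higher order. To state our bounds, put
\begin{equation}\label{eq:Am}
A(s)=\epsilon s+\sqrt s,\qquad
\om(t)=\min\Big\{\sqrt{Mt},\ (n^\gamma t^{1-\gamma})^{1/(2-\gamma)}\Big\}.
\end{equation}
Both $\om(t)/\sqrt t$ and $A(\om(t))/\sqrt t$ are nonincreasing, and $A(\om(1))\ge1$. Hence there is a unique $\Gamma_p\ge1$ with
\begin{equation}\label{eq:Gamma}
\Gamma_p^{(p+4)/2}=A(\om(\Gamma_p)).
\end{equation}

The following heuristic explains this equation. Let $G$ have $d$ eigenvalues near $t/n$ and $m$ eigenvalues near $1/n$. The noise energy in the second group is uncertain by about $A(m)$. A statistic from $\mathcal F_p$ can discount that group by at most $t^{-p}$, so a signal of energy $A(m)t^{-p}$ in the first group is hidden. If the rule fits the first group, it pays variance $d$ even when there is no signal. If it does not, it misses a signal whose cost the oracle cuts by a factor $t^2$. The two losses balance when $t^2=d$ and $A(m)t^{-p}=d^2$. Finally, $\om(d)$ is the largest $m$ for which the second group can contribute only about $d$ to $\cL$.

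\subsection{A Filtered Neighboring Rule for KRR-RF}

We keep the grid and the scan \eqref{eq:stop}. For $p\ge1$, let $\psi_k(s)=\min\{1,s/\lambda_k\}^{(p-1)/2}$ and generalize \eqref{eq:T} to
\begin{equation}\label{eq:Tp}
T_k=\frac{n}{\lambda_{k-1}^2}\big\|\psi_k(\hS)(\hS+\lambda_{k-1})^{1/2}(\hu_{\lambda_{k-1}}-\hu_{\lambda_k})\big\|^2 .
\end{equation}
For $p=1$ this is \eqref{eq:T}. The resolvent identity and $\lambda_{k-1}-\lambda_k=\lambda_{k-1}\lambda_k$ give
\begin{equation}\label{eq:wk}
T_k=\by^\top w_k(G)\by,\qquad
w_k(s)=\min\Big\{1,\frac{s}{\lambda_k}\Big\}^{p-1}\frac{s}{s+\lambda_{k-1}}\,\frac{\lambda_k^2}{(s+\lambda_k)^2}.
\end{equation}
Thus $w_k\in\mathcal F_p$ and $w_k(s)\le\min\{1,s/\lambda_k\}^p$.

The thresholds use the mean and the fluctuation of $T_k$ under pure noise,
\[
E_k=\Tr w_k(\hS),\qquad F_k=3\big(\ell\,\Tr[w_k(\hS)^2]\big)^{1/2}+12\ell .
\]
They also use an estimate of the out-of-sample variance. Let $\hS_1,\hS_2$ be the averages of $\varphi(x_i)\varphi(x_i)^\top$ over the first $\lfloor n/2\rfloor$ inputs and over the remaining inputs. Define
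\begin{align}
\hV(\lambda)&=1+\Tr\big[\hS_2\hS_1(\hS_1+\lambda)^{-2}\big],\label{eq:Vhat}\\
\hG&=\max\Big\{1,\ \max_{\lambda\in\Lambda}\min\Big\{\hV(\lambda),\big(A(\hN(\lambda))/\hV(\lambda)\big)^{2/(p+2)}\Big\}\Big\}.\label{eq:Ghat}
\end{align}

\begin{algorithm}[ht]
\caption{Filtered neighboring rule}\label{alg}
\begin{algorithmic}[1]
\Require Sample, random features, order $p\ge1$, noise uncertainty $\epsilon$.
\State Compute $\hV$ on $\Lambda$ and $\hG$ from \eqref{eq:Vhat} and \eqref{eq:Ghat}.
\For{$k=k_n,k_n-1,\dots,2$}
\State Set $\tau_k=0$ if $\hV(\lambda_k)\le\hG$, and $\tau_k=E_k+F_k+\hV(\lambda_k)$ otherwise.
\State Compute $T_k$ from \eqref{eq:Tp}. If $T_k\ge\tau_k$, \Return $\hl=\lambda_k$.
\EndFor
\State \Return $\hl=\lambda_1$.
\end{algorithmic}
\end{algorithm}

The zero threshold stops the scan once the variance is small enough that further regularization is not worth the risk of a hidden signal.

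\begin{remark}[Computation]
Every estimator is fitted on all $n$ labels. After diagonalizing $\hS$ and $\hS_1$, each grid point costs $O(M)$ operations. The total cost is $O(nM^2+M^3)$.
\end{remark}

\subsection{Comparison with Existing Selection Rules}

A \emph{threshold rule} attaches a list of statistics and thresholds to each $\lambda$ in a finite set. It returns the largest $\lambda$ whose statistics all lie below their thresholds, or the smallest $\lambda$ if there is none. The set, lists and thresholds may depend on $\mathcal I$ in any way.

\begin{proposition}\label{prop:rules}
\begin{enumerate}
\item[(i)] A threshold rule built from discrepancies $\|(\hS+\nu)^{1/2}(\hu_\lambda-\hu_{\lambda'})\|$ with $\nu\ge0$ has order two. It has order one if every discrepancy has $\nu\ge\min\{\lambda,\lambda'\}$.
\item[(ii)] A threshold rule built from residuals $\|\lambda(G+\lambda)^{-1}\by\|$, possibly smoothed by $G^{1/2}(G+\nu)^{-1/2}$ with $\nu>0$, has order one.
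\item[(iii)] The largest minimizer over a finite set of $\|\lambda(G+\lambda)^{-1}\by\|^2+\mathrm{pen}(\lambda;\mathcal I)$ has order one.
\item[(iv)] Algorithm~\ref{alg} has order $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
A threshold rule whose statistics are $\by^\top w(G)\by$ with $w\in\mathcal F_p$ has order $p$, since lowering the statistics enlarges the set of accepted $\lambda$. The scan \eqref{eq:stop} is a threshold rule with list $(T_j)_{j>k}$ at $\lambda_k$, which gives (iv). In (i), $n$ times the squared discrepancy has weight
\[
w(s)=\frac{(\lambda-\lambda')^2s(s+\nu)}{(s+\lambda)^2(s+\lambda')^2}.
\]
This lies in $\mathcal F_2$, and in $\mathcal F_1$ if $\nu\ge\min\{\lambda,\lambda'\}$. The weights in (ii) are $\lambda^2/(s+\lambda)^2$ and its product with $s/(s+\nu)$. Both lie in $\mathcal F_1$.

For (iii), let $J_{\by}$ be the criterion. For $\lambda'>\lambda$, the label-dependent part of $J_{\by}(\lambda')-J_{\by}(\lambda)$ has weight $\int_\lambda^{\lambda'}2as(s+a)^{-3}da$, which lies in $\mathcal F_1$. Suppose all $\mathcal F_1$ statistics of $\by$ are at most those of $\by'$, but $\lambda'=\hl(\by')>\lambda=\hl(\by)$. Then $J_{\by}(\lambda')-J_{\by}(\lambda)\le J_{\by'}(\lambda')-J_{\by'}(\lambda)\le0$, contradicting the maximality of $\lambda$.
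\end{proof}

Order one therefore includes NESR, the all-pairs rule in \cite{WCW}, the ridge case of \cite{BMM}, and Mallows' $C_p$ with a prescribed variance. Balancing in the empirical prediction norm has order two. Our lower bound makes no claim about cross-validation, generalized cross-validation, or thresholds estimated from the labels, since these need not be monotone.

\section{Theory}

\begin{theorem}[The ratio of NESR]\label{thm:nesr}
Let $\Gamma_{ES}=\om(1)^{2/3}=\min\{M^{1/3},n^{2\gamma/(6-3\gamma)}\}$.
\begin{enumerate}
\item[(i)] On some problem in $\cP(\gamma,0)$, $\cQ(\lambda_{ES})\ge c\,\Gamma_{ES}/\ell^4$ with probability at least $1-C/\ell$.
\item[(ii)] On every problem in $\cP(\gamma,1/2)$, $\cQ(\lambda_{ES})\le C\ell^{12}\Gamma_{ES}$ with probability at least $1-C/\ell$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $p\ge1$, $M\ge1$, $\gamma\in(0,1]$ and $\epsilon\in[0,1/2]$. For every rule $\hl$ of order $p$ there is a problem in $\cP(\gamma,\epsilon)$ on which
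\[
\mathbb P\big(\cQ(\hl)\ge c\,\Gamma_p/\ell^4\big)\ge0.4 .
\]
\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Under Assumption~\ref{a1}, Algorithm~\ref{alg} satisfies $\cQ(\hl)\le C\ell^4\hG$ with probability at least $1-C/\ell$. On every problem in $\cP(\gamma,\epsilon)$ it satisfies
\[
\mathbb P\big(\cQ(\hl)\le C\ell^7\Gamma_p\big)\ge1-C/\ell .
\]
\end{theorem}

Solving \eqref{eq:Gamma} gives the entries of Table~\ref{tab}:
\[
\Gamma_p\asymp M^{\frac1{p+3}}\wedge n^{\frac{2\gamma}{(p+2)(2-\gamma)+2}}\quad(\epsilon=\tfrac12),
\qquad
\Gamma_p= M^{\frac1{2p+7}}\wedge n^{\frac{\gamma}{(p+3)(2-\gamma)+1}}\quad(\epsilon=0).
\]
For $p=1$, Algorithm~\ref{alg} differs from NESR only in its thresholds. So, up to logarithms, $\Gamma_1$ is exactly what recalibrating NESR can achieve. For $p\ge\ell$, the bound $\hN\le n$ gives $\hG\le(2n)^{2/(p+2)}\le C$, and Theorem~\ref{thm:upper} becomes an oracle inequality.

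\begin{corollary}\label{cor:oracle}
Under Assumption~\ref{a1} and for every $M$, Algorithm~\ref{alg} with $p\ge\ell$ satisfies, with probability at least $1-C/\ell$,
\[
\|\widehat f_{\hl}-f_\rho\|_\rho^2\le C\ell^4\Big(\min_{\lambda\in\Lambda}\|\widehat f_\lambda-f_\rho\|_\rho^2+\frac1n\Big).
\]
\end{corollary}

\begin{remark}\label{rem:class}
The hard problems in Theorems~\ref{thm:nesr} and \ref{thm:lower} satisfy all five assumptions of \cite{WCW}, with constants independent of $n$ and $M$. One can take feature exponent $\alpha=\gamma$ and source exponent $r_\gamma=(8-7\gamma)/(16-8\gamma)$, which obeys $2r_\gamma+\gamma>1$. The lower bounds also hold for exact kernel ridge regression, with $M=\infty$ in \eqref{eq:Am}.
\end{remark}

The loss remains polynomial for smoother targets, including well-specified ones.

\begin{corollary}\label{cor:smooth}
Let $M\ge n^2$.
\begin{enumerate}
\item[(i)] For each $r\in[1/4,1]$ there is a problem in $\cP(1,0)$ with $f_\rho=L_K^rh$, $\|h\|_\rho\le1$, on which, with probability at least $1-C/\ell$,
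\[
\|\widehat f_{\lambda_{ES}}-f_\rho\|_\rho^2\ge c\,n^{-2r/(2r+1)}
\quad\text{and}\quad
\|\widehat f_{\lambda_{k_n}}-f_\rho\|_\rho^2\le C\ell^4/n .
\]
\item[(ii)] For every rule of order $p$ there is a problem in $\cP(1,\epsilon)$, with $f_\rho$ in the unit ball of the reproducing kernel Hilbert space of $K$, on which $\cQ(\hl)\ge cA(n)^{1/(2p+2)}/\ell^4$ with probability at least $0.4$.
\end{enumerate}
\end{corollary}

Part (i) is consistent with \cite{WCW}. NESR achieves only the rate guaranteed there, although the first estimator that it computes and discards has nearly parametric error.

\section{Proofs of the Lower Bounds}

\subsection{A Kernel with Two Eigenvalues}

Call $(d,m,\mu)$, with $d$ a positive integer, \emph{admissible} if
\begin{equation}\label{eq:adm}
2d\ell^3\le m\le\om(d)/2,\qquad \ell/n\le\mu\le(4d)^{-1/\gamma}.
\end{equation}
The first condition gives $(2m)^{2-\gamma}\le n^\gamma d^{1-\gamma}\le n^\gamma(2m)^{1-\gamma}$, so $2m\le n^\gamma$. Put
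\[
q=m/n\le1/2,\qquad N=\lfloor m^2/(d\ell^2)\rfloor,\qquad b^2=2d\mu/(1-q)\le1 .
\]
Then $\ell m\le m^2/(2d\ell^2)\le N\le\min\{n^2,M/\ell^2\}$.

The input lies in $\mathbb R^d\times\mathbb R^N$. With probability $1-q$ it is a \emph{head} point $(bz,0)$, with $z$ uniform on $\{\pm1\}^d$. Otherwise it is a \emph{tail} point $(0,z')$, with $z'$ uniform on $\{\pm1\}^N$. The features are coordinates, $\phi(x,\omega)=x^{(\omega)}$. The law $\pi$ gives mass $1/(2d)$ to each of the first $d$ coordinates and $1/(2N)$ to each of the others. For $0\le\beta\le\sqrt n$, the target is
\[
f_\rho(x)=\frac{\beta}{b\sqrt n}\,x^{(1)} .
\]
Both $|\phi|$ and $|f_\rho|$ are at most one.

\begin{lemma}\label{lem:model}
Let $(d,m,\mu)$ be admissible and $1/2\le\sigma^2\le1$.
\begin{enumerate}
\item[(a)] Both $\cN(\lambda)$ and $\sup_\omega\|(L_K+\lambda)^{-1/2}\phi(\cdot,\omega)\|_\rho^2$ are at most $2\lambda^{-\gamma}$. For each $r>0$, $f_\rho=L_K^rh$ with $\|h\|_\rho^2\le\beta^2/(n\mu^{2r})$.
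\item[(b)] There is an event $\mathcal E$, determined by the inputs and features and of probability at least $1-C/\ell$, on which the following holds. The nonzero spectrum of $G$ consists of $d$ head eigenvalues in $[\mu/16,8\mu]$ and $n_2\in[m/2,3m/2]$ tail eigenvalues in $[1/(8n),2/n]$. The vector $\theta$ is supported on the head, and $\beta/2\le\|\theta\|\le\beta$.
\item[(c)] Let $\xi_h,\xi_t$ be the head and tail coordinates of the noise. On $\mathcal E\cap\{\|\xi_t\|^2\le3m\}$,
\begin{equation}\label{eq:loss1}
\inf_{\lambda\ge\mu}\cL(\lambda)\ge c\Big(\frac\beta{18}-\|\xi_h\|\Big)_+^2,\qquad
\cL(\lambda_{k_n})\le C\Big(d+\|\xi_h\|^2+\frac{\ell^4\beta^2}{(n\mu)^2}\Big).
\end{equation}
If $\beta=0$, then also
\begin{equation}\label{eq:loss0}
\inf_{\lambda\le\mu}\cL(\lambda)\ge c\|\xi_h\|^2,\qquad \cL(1)\le C(1+\mu^2\|\xi_h\|^2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
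(a) The coordinate functions are orthogonal eigenfunctions of $L_K$. The first $d$ have eigenvalue $\mu$, and the others have eigenvalue $\mu'=q/(2N)$. By \eqref{eq:adm}, $d\mu^\gamma\le1$ and
\[
N\mu'^\gamma\le(m^2/d)^{1-\gamma}(m/n)^\gamma\le1 .
\]
Since $s/(s+\lambda)\le(s/\lambda)^\gamma$, both $d\mu/(\mu+\lambda)$ and $N\mu'/(\mu'+\lambda)$ are at most $\lambda^{-\gamma}$. Their sum is $\cN(\lambda)$, and twice their maximum is the stated supremum. Finally, $f_\rho$ lies in the eigenspace of $\mu$ and $\|f_\rho\|_\rho^2\le\beta^2/n$.

(b) Each coordinate is drawn as a feature at least $M/(2N)\ge\ell^2/2$ times in expectation. By Chernoff's bound, all empirical frequencies are within a factor two of their $\pi$-masses, except with probability $4n^2e^{-\ell^2/16}$. Let $\Pi_1,\Pi_2$ be the diagonal matrices of these frequencies on the two blocks. For the exact kernel, use the $\pi$-masses themselves.

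By Chebyshev's inequality, the number $n_2$ of tail points lies in $[m/2,3m/2]$ except with probability $4/m$. Then there are $n_1\ge n/4$ head points. Given the block memberships, the sign vectors form matrices $Z_1\in\{\pm1\}^{n_1\times d}$ and $Z_2\in\{\pm1\}^{n_2\times N}$ with independent uniform entries. For $a\ge a'$, the singular values of such an $a\times a'$ matrix lie within $C(\sqrt{a'}+t)$ of $\sqrt a$ with probability at least $1-2e^{-t^2}$ \cite[Theorem~4.6.1]{Ver}. Take $t=\sqrt\ell$, and recall that $d\le n/\ell^3$ and $\ell\le m\le N/\ell$. Except with probability $4/n$,
\begin{equation}\label{eq:Z}
\tfrac n8I\preceq Z_1^\top Z_1\preceq2nI,\qquad \tfrac N2I\preceq Z_2Z_2^\top\preceq2NI .
\end{equation}
Let $\mathcal E$ be the intersection of these events. The matrix $G$ is block diagonal, with blocks $G_1=b^2Z_1\Pi_1Z_1^\top/n$ and $G_2=Z_2\Pi_2Z_2^\top/n$. Since $2\mu\le b^2/d\le4\mu$, the eigenvalue bounds follow. The vector of target values vanishes on the tail points. On the head points it is $\beta/\sqrt n$ times the first column of $Z_1$. It thus lies in the range of $G_1$ and has norm $\beta\sqrt{n_1/n}$.

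(c) The estimator is a linear function of $x$, with coefficients $(v_1,v_2)$. If $(v_1^*,0)$ are the coefficients of $f_\rho$, then
\[
\cL(\lambda)=n(1-q)b^2\|v_1-v_1^*\|^2+m\|v_2\|^2 .
\]
By \eqref{eq:Z}, the first term is within constant factors of
\[
H(\lambda)=b^2\|Z_1(v_1-v_1^*)\|^2=\sum_{j\in\mathrm{head}}\big(a_j\sigma\xi_j-(1-a_j)\theta_j\big)^2,
\qquad a_j=\frac{\hmu_j}{\hmu_j+\lambda}.
\]
With $\by_2$ the tail labels, $v_2=n^{-1}\Pi_2Z_2^\top(G_2+\lambda)^{-1}\by_2$ and $\|\Pi_2\|\le1/N$. Therefore
\[
m\|v_2\|^2\le\frac{2m\|\xi_t\|^2}{N(n\lambda)^2}\le\frac{12d\ell^2}{(n\lambda)^2}.
\]
This is at most $12d$ at $\lambda_{k_n}$ and at most $12$ at $\lambda=1$. It remains to bound $H$. For \eqref{eq:loss1}, use $1-a_j\ge1/9$ when $\lambda\ge\mu$, and $1-a_j\le16\ell^2/(n\mu)$ when $\lambda=\lambda_{k_n}$. For \eqref{eq:loss0}, use $a_j\ge1/17$ when $\lambda\le\mu$, and $a_j\le8\mu$ when $\lambda=1$.
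\end{proof}

Since $n\mu\ge\ell$, every tail eigenvalue is smaller than every head eigenvalue on $\mathcal E$. Their ratio is at least $1/(64n\mu)$. Hence every $w\in\mathcal F_p$ satisfies
\begin{equation}\label{eq:leak}
\min_{j\in\mathrm{tail}}w(\hmu_j)\ge(64n\mu)^{-p}\max_{j\in\mathrm{head}}w(\hmu_j).
\end{equation}

\subsection{Hiding a Signal}

\begin{proposition}\label{prop:nesr}
Let $(1,m,\mu)$ be admissible, $\sigma=1$, $\ell\le\beta\le n\mu$ and $\beta^2n\mu\le m$. With probability at least $1-C/\ell$, we have $\lambda_{ES}=1$, $\cL(1)\ge c\beta^2$ and $\cL(\lambda_{k_n})\le C\ell^4$.
\end{proposition}

\begin{proof}
With this probability, $\mathcal E$ holds, $\|\xi_t\|^2\le3m$ and $\max_j\xi_j^2\le4\ell$. Fix $k$, put $a_j=\hmu_j/(\hmu_j+\lambda_{k-1})$, and let $j=1$ be the head index. By \eqref{eq:leak} with $p=1$,
\[
\hN(\lambda_{k-1})\ge a_1m/(128n\mu)\ge a_1\beta^2/128 .
\]
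Since $w_k(\hmu_j)\le a_j$,
\[
T_k\le2\sum_ja_j\xi_j^2+2a_1\beta^2\le(8\ell+256)\hN(\lambda_{k-1}).
\]
By \eqref{eq:tauES}, no threshold is crossed, so $\lambda_{ES}=1$. Now apply \eqref{eq:loss1}.
\end{proof}

The next proposition treats all rules of order $p$ at once. It couples a problem with signal to a problem without signal, so that the former has smaller values of \emph{every} statistic from $\mathcal F_p$.

\begin{proposition}\label{prop:couple}
Let $(d,m,\mu)$ be admissible, with $d\ge\ell$, $n\mu\ge\sqrt d$ and
\begin{equation}\label{eq:hide}
400\,d^2(64n\mu)^p\le A(m).
\end{equation}
Let $P_0$ have $\beta=0$, $\sigma^2=1$, and let $P_1$ have $\beta=d$, $\sigma^2=1-\epsilon$. For every rule of order $p$, under at least one of $P_0,P_1$ we have $\cQ(\hl)\ge cd/\ell^4$ with probability at least $0.4$.
\end{proposition}

\begin{proof}
By \eqref{eq:hide}, $d^2\le n$, so $\beta=d$ is allowed. The side information has the same law under both problems. Condition on it and assume $\mathcal E$. Let $\theta,\sigma$ be those of $P_1$, and put $\eta=1/(10\sqrt{n_2})$. From one standard normal vector $\xi$, define $\by^0,\by^1$ by their coordinates in the eigenbasis of $G$:
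\[
y_j^0=\xi_j,\qquad
y_j^1=\begin{cases}\sigma\sqrt{1-\eta}\,\xi_j,&j\in\mathrm{tail},\\ \theta_j+\sigma\xi_j,&\text{otherwise}.\end{cases}
\]
The vector $\by^0$ has the conditional label law of $P_0$. The Kullback--Leibler divergence of the law of $\by^1$ from that of $P_1$ is
\[
\tfrac{n_2}2\big(-\eta-\log(1-\eta)\big)\le n_2\eta^2/2=1/200 .
\]
By Pinsker's inequality, their total variation distance is at most $1/20$.

By Chebyshev's inequality, with probability at least $1-C/\ell$,
\begin{equation}\label{eq:chi}
d/2\le\|\xi_h\|^2\le2d,\qquad m/4\le\|\xi_t\|^2\le3m .
\end{equation}
Assume this. Take any $w\in\mathcal F_p$ and let $w^*=\max_{j\in\mathrm{head}}w(\hmu_j)$. In passing from $\by^0$ to $\by^1$, the head part of $\by^\top w(G)\by$ increases by at most $w^*(d^2+2d\|\xi_h\|)\le3w^*d^2$. The part in the null space of $G$ does not increase. Moreover, $1-\sigma^2(1-\eta)\ge\max\{\epsilon,\eta\}$ and $\eta\ge1/(13\sqrt m)$. By \eqref{eq:leak} and \eqref{eq:hide}, the tail part therefore decreases by at least
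\[
w^*(64n\mu)^{-p}\max\{\epsilon,\eta\}\frac m4\ \ge\ w^*(64n\mu)^{-p}\frac{A(m)}{104}\ \ge\ 3w^*d^2 .
\]
This holds for all $w\in\mathcal F_p$ on the same event, so $\hl(\by^1)\ge\hl(\by^0)$ there. Averaging over the side information gives
\[
P_0(\hl<\mu)+P_1(\hl\ge\mu)\ge1-1/20-C/\ell\ge0.9 .
\]
One of the two terms is at least $0.45$.

Under each problem, $\mathcal E$ and \eqref{eq:chi} hold for that problem's own noise with probability at least $1-C/\ell$. On this event, under $P_0$, the choice $\hl<\mu$ gives $\cL(\hl)\ge cd$ while $\cL(1)\le C$, by \eqref{eq:loss0}. Under $P_1$, the choice $\hl\ge\mu$ gives $\cL(\hl)\ge cd^2$ while $\cL(\lambda_{k_n})\le C\ell^4d$, by \eqref{eq:loss1}. In both cases $\cQ(\hl)\ge cd/\ell^4$.
\end{proof}

\subsection{Choice of the Parameters}

When a claimed lower bound on $\cQ$ is at most one, the problem $\phi=0$, $f_\rho=0$ proves it. This justifies the size assumptions made below.

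\paragraph*{Proof of Theorem~\ref{thm:nesr}(i).}
Take $d=1$, $m=\om(1)/2$ and $\beta=n\mu=m^{1/3}$. We may assume $m\ge2\ell^3$. Then $n\mu\ge\ell$. Since $m\le n^\gamma$, also $\mu^\gamma\le n^{-2\gamma/3}\le m^{-2/3}\le1/4$. Proposition~\ref{prop:nesr} applies and gives $\cQ(\lambda_{ES})\ge cm^{2/3}/\ell^4$. \qed

\paragraph*{Proof of Theorem~\ref{thm:lower}.}
Take $d=\lfloor\Gamma_p/64^2\rfloor$, $m=\om(d)/2$ and $n\mu=\sqrt d$. We may assume $d\ge\ell^2$, so that $n\mu\ge\ell$. Since $A(\om(t))/\sqrt t$ is nonincreasing, \eqref{eq:Gamma} gives
\[
2A(m)\ge A(\om(d))\ge\Gamma_p^{(p+3)/2}\sqrt d\ge64^{p+3}d^{(p+4)/2}.
\]
This implies \eqref{eq:hide}. It also implies $m\ge4d^{5/2}\ge2d\ell^3$. Hence $m\le n^\gamma$ and $d\mu^\gamma\le d^{3/2}/n^\gamma\le1/4$. The triple is admissible, and Proposition~\ref{prop:couple} finishes the proof. \qed

\paragraph*{Proof of Remark~\ref{rem:class}.}
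The input and feature spaces are finite, the features and target are bounded, and the noise is Gaussian. This gives Assumptions~1 and 2 of \cite{WCW}. Lemma~\ref{lem:model}(a) gives their Assumptions~4 and 5. Their Assumption~3 is the source condition.

In Theorem~\ref{thm:lower}, $d^{5/2}\le\om(d)$ gives $d\le n^{2\gamma/(8-3\gamma)}$. So $\|h\|_\rho^2\le d^{2-r}n^{2r-1}\le1$ for $r=r_\gamma$. In Theorem~\ref{thm:nesr}, $\beta\le n^{\gamma/(6-3\gamma)}$. So $\|h\|_\rho^2\le\beta^{2-2r}n^{2r-1}\le1$ whenever $r\le(6-5\gamma)/(12-8\gamma)$, a range that contains $r_\gamma$. Finally, $2r_\gamma+\gamma-1=\gamma(5-4\gamma)/(8-4\gamma)>0$. The exact kernel was covered in the proof of Lemma~\ref{lem:model}. \qed

\paragraph*{Proof of Corollary~\ref{cor:smooth}.}
Here $\om(t)=n$ for $t\ge1$. Take $m=n/2$. For (i), apply Proposition~\ref{prop:nesr} with $\mu=n^{-1/(2r+1)}$ and $\beta^2=1/(2\mu)$. The condition $\beta\le n\mu$ follows from $r\ge1/4$, and $\beta^2/(n\mu^{2r})=1/2$.

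For (ii), take $d=\lfloor A(n)^{1/(2p+2)}/64\rfloor\le n^{1/4}$ and $n\mu=d^2$. We may assume $d\ge\ell$, and then the triple is admissible. Condition \eqref{eq:hide} holds because $400\cdot64^pd^{2p+2}\le A(n)/2\le A(m)$. Apply Proposition~\ref{prop:couple}. Lemma~\ref{lem:model}(a) with $r=1/2$ bounds the Hilbert space norm of $f_\rho$ by one. \qed

\section{Proofs of the Upper Bounds}

\subsection{A Two-Sided Description of the Risk}

We condition on the features, except in Lemma~\ref{lem:cap}. Note that $\|\varphi(x)\|\le1$. Define $S:\mathbb R^M\to L^2(\rho_X)$ by $Su=\langle u,\varphi(\cdot)\rangle$, and put
\[
\Sigma=S^*S,\qquad L_M=SS^*,\qquad u_\lambda=(\Sigma+\lambda)^{-1}S^*f_\rho,\qquad e_\lambda=f_\rho-Su_\lambda=\lambda(L_M+\lambda)^{-1}f_\rho .
\]
Thus $S^*e_\lambda=\lambda u_\lambda$. The population bias, variance and risk are
\[
B(\lambda)=n\|e_\lambda\|_\rho^2,\qquad V(\lambda)=1+\Tr\Sigma^2(\Sigma+\lambda)^{-2},\qquad \cR=B+V .
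\]
By the spectral theorem, for $t\ge1$,
\begin{equation}\label{eq:mono}
B(\lambda)\le B(t\lambda)\le t^2B(\lambda),\qquad t^{-2}V(\lambda)\le V(t\lambda)\le V(\lambda).
\end{equation}
Let $\bar u_\lambda$ be $\hu_\lambda$ computed from the noiseless labels $f_\rho(x_i)$. Let $V_n(\lambda)=1+\Tr[\Sigma\hS(\hS+\lambda)^{-2}]$.

\begin{lemma}\label{lem:design}
With probability at least $1-C/\ell$, for all $\lambda\ge\ell/n$:
\begin{enumerate}
\item[(a)] $\frac1{74}(\Sigma+\lambda)\preceq\hS+\lambda\preceq74(\Sigma+\lambda)$.
\item[(b)] $n\|(\Sigma+\lambda)^{1/2}(\bar u_\lambda-u_\lambda)\|^2\le\frac14B(\lambda)$. In particular, $\frac14B(\lambda)\le n\|S\bar u_\lambda-f_\rho\|_\rho^2\le\frac94B(\lambda)$.
\item[(c)] $V_n(\lambda)\asymp V(\lambda)\asymp\hV(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\varphi_i=\varphi(x_i)$.

(a) We use the following form of \cite[Theorem~7.3.1]{Tropp}. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le L$ and $\sum_i\E X_i^2\preceq W$. For $t\ge\|W\|^{1/2}+L/3$,
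\[
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le\frac{8\Tr W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Lt/3}\Big).
\]
Put $s=36\ell/n$ and $X_i=n^{-1}(\Sigma+s)^{-1/2}(\varphi_i\varphi_i^\top-\Sigma)(\Sigma+s)^{-1/2}$. We may take $L=1/(ns)$ and $W=L(\Sigma(\Sigma+s)^{-1}+vv^\top)$ for any unit vector $v$. Then $L\le\|W\|\le2L$ and $\Tr W/\|W\|\le1+1/s\le n$. With $t=1/2$, we obtain $\frac12(\Sigma+s)\preceq\hS+s\preceq\frac32(\Sigma+s)$ except with probability $8/n$. Since $s\le36\lambda$, (a) follows.

(b) For $h\in L^2(\rho_X)$, let $g[h]=n^{-1}\sum_i\varphi_ih(x_i)-S^*h$. Then $\E\|g[h]\|^2\le\|h\|_\rho^2/n$. The normal equations give
\[
(\hS+\lambda)(\bar u_\lambda-u_\lambda)=g[e_\lambda].
\]
For $\lambda\ge a$, we have $\|\partial_\lambda e_\lambda\|_\rho=\|L_M(L_M+\lambda)^{-2}f_\rho\|_\rho\le\|e_a\|_\rho/a$. Writing $g[e_\lambda]=g[e_a]+\int_a^\lambda g[\partial_se_s]\,ds$ and using Minkowski's inequality yields
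\[
\E\sup_{a\le\lambda\le2a}n\|g[e_\lambda]\|^2\le4B(a)/n .
\]
By Markov's inequality, the supremum exceeds $aB(a)/296$ with probability at most $C/(na)$. Summing over $a=2^i\ell/n$, $i\ge0$, gives a total of $C/\ell$. Outside these events, (a) bounds the left side of (b) by $74n\|g[e_\lambda]\|^2/\lambda\le B(\lambda)/4$. The second claim follows from the triangle inequality.

(c) Fix $\lambda$, and put $R=(\Sigma+\lambda)^{-1}$, $\widehat R=(\hS+\lambda)^{-1}$ and $\Delta=\hS-\Sigma$. The resolvent identity gives
\[
V_n=1+\|Y_1-Y_2\|_F^2,\qquad Y_1=\Sigma^{1/2}R\Phi,\qquad Y_2=\Sigma^{1/2}R\Delta\widehat R\Phi .
\]
The quantity $\|Y_1\|_F^2=n^{-1}\sum_i\varphi_i^\top\Sigma R^2\varphi_i$ has mean $V-1$. Its independent summands lie in $[0,1/(n\lambda)]$, so its variance is at most $V/(n\lambda)$. Next, $\|\widehat R\Phi\|^2\le1/\lambda$ and $\E\Delta^2\preceq\Sigma/n$, so $\E\|Y_2\|_F^2\le V/(n\lambda)$. Since $V\ge1$, except with probability $C/(n\lambda)$ we have
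\[
V/2\le1+\|Y_1\|_F^2\le3V/2,\qquad \|Y_2\|_F^2\le V/16 .
\]
The triangle inequality then gives $V_n\asymp V$.

The same argument applies to $V'=1+\Tr[\Sigma\hS_1(\hS_1+\lambda)^{-2}]$. Given the first half of the inputs, $\hV-1$ has mean $V'-1$ and is a sum of independent terms in $[0,2/(n\lambda)]$. Hence $\hV\asymp V'$ except with probability $C/(n\lambda)$. Take a union bound over $\lambda=2^i\ell/n$. The functions $V_n$ and $\hV$ are nonincreasing, so \eqref{eq:mono} extends the result to all $\lambda\ge\ell/n$.
\end{proof}

Let $\bar T_k=\sum_jw_k(\hmu_j)\theta_j^2$ be the noiseless value of $T_k$. Let $\lambda^*=\lambda_{k^*}$ minimize $\cR$ over $\Lambda$.

\begin{lemma}\label{lem:noise}
Given a design satisfying Lemma~\ref{lem:design}, with probability at least $1-C/n$,
\begin{align}
\cQ(\lambda)&\le C\ell^2\,\cR(\lambda)/\cR(\lambda^*)&&(\lambda\in\Lambda),\label{eq:QR}\\
\tfrac12\bar T_k+\sigma^2E_k-F_k\le T_k&\le\tfrac32\bar T_k+E_k+F_k&&(2\le k\le k_n).\label{eq:Tdev}
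\end{align}
\end{lemma}

\begin{proof}
If $F\ge0$ is an $L$-Lipschitz function of a standard normal vector, then $|F-(\E F^2)^{1/2}|\le L(1+t)$ with probability at least $1-2e^{-t^2/2}$. This combines Gaussian concentration with the Poincar\'e inequality \cite[Theorems~5.6 and 3.20]{BLM}. Apply it to $F=\cL(\lambda)^{1/2}$ as a function of the noise. By Lemma~\ref{lem:design}, $L\le\|\Sigma^{1/2}(\hS+\lambda)^{-1}\Phi\|\le\sqrt{74}$ and
\[
1+\E F^2=1+n\|S\bar u_\lambda-f_\rho\|_\rho^2+\sigma^2(V_n(\lambda)-1)\asymp\cR(\lambda).
\]
Take $t=2\sqrt\ell$ and a union bound over $\Lambda$. Since $\cR\ge1$, we get $c\cR(\lambda)/\ell\le1+\cL(\lambda)\le C\ell\cR(\lambda)$ on $\Lambda$. This proves \eqref{eq:QR}.

For \eqref{eq:Tdev}, abbreviate $w_j=w_k(\hmu_j)\in[0,1]$ and expand
\[
T_k=\bar T_k+2\sigma\sum_jw_j\theta_j\xi_j+\sigma^2\sum_jw_j\xi_j^2 .
\]
The middle term is normal with variance at most $4\bar T_k$. Its absolute value is at most $4(\ell\bar T_k)^{1/2}\le\bar T_k/2+8\ell$, except with probability $2n^{-2}$. By \cite[Lemma~1]{LM}, $|\sum_jw_j(\xi_j^2-1)|\le2(x\sum_jw_j^2)^{1/2}+2x$ except with probability $2e^{-x}$. Take $x=2\ell$ and a union bound over $k$.
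\end{proof}

\subsection{What the Comparisons Control}

\begin{lemma}\label{lem:path}
On the event of Lemma~\ref{lem:design}, the following hold for every $t\ge1$.
\begin{enumerate}
\item[(a)] $\bar T_k\le CB(\lambda_k)$ for $2\le k\le k_n$.
\item[(b)] For every $1\le\hk\le k_n$, with the maximum of the empty set taken to be zero,
\[
B(\lambda_{\hk})\le Ct^2B(\lambda^*)+C\ell\max\{\bar T_k:\ k>\hk,\ \lambda_k\ge148t\lambda^*\}.
\]
\item[(c)] If $\lambda\ge148t\lambda^*$ and $a\ge1$, then $\sum_j\min\{1,\hmu_j/\lambda\}^a\le4V(\lambda^*)+2t^{-a}\hN(\lambda^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put
\[
U(\lambda)=\sum_j\frac{\lambda^2\hmu_j\theta_j^2}{(\hmu_j+\lambda)^3}=n\lambda^2\|(\hS+\lambda)^{-1/2}\bar u_\lambda\|^2 .
\]
By \eqref{eq:wk}, $\bar T_k\le U(\lambda_k)$. Using $\lambda u_\lambda=S^*e_\lambda$ and Lemma~\ref{lem:design},
\[
U(\lambda)^{1/2}\le\sqrt{74n}\,\|(\Sigma+\lambda)^{-1/2}S^*e_\lambda\|+\sqrt{n\lambda}\,\|\bar u_\lambda-u_\lambda\|\le CB(\lambda)^{1/2}.
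\]

(b) Write $\lambda=\lambda_{\hk}$. If $\lambda\le296t\lambda^*$, use \eqref{eq:mono}. Otherwise let $k'=\lfloor1/(148t\lambda^*)\rfloor$ and $\lambda'=\lambda_{k'}$. Then $148t\lambda^*\le\lambda'\le296t\lambda^*$ and $\hk<k'\le k_n$. By Lemma~\ref{lem:design}(a),(b),
\begin{align*}
B(\lambda)&\le CB(\lambda')+Cn\|(\hS+\lambda')^{1/2}(\bar u_\lambda-\bar u_{\lambda'})\|^2\\
&\le CB(\lambda')+C\sum_j\frac{\hmu_j}{\hmu_j+\lambda'}\,\frac{\lambda^2}{(\hmu_j+\lambda)^2}\,\theta_j^2 .
\end{align*}
The terms with $\hmu_j\le\lambda'$ sum to at most $4U(\lambda')\le CB(\lambda')$, and $B(\lambda')\le Ct^2B(\lambda^*)$.

For the other terms, let $\mathcal J=\{\min(2^i\hk,k'):i\ge1\}$. This set has at most $C\ell$ elements, all in $(\hk,k']$. Given $\hmu_j>\lambda'$, take the least $k\in\mathcal J$ with $\lambda_k\le\hmu_j$. If $k=\min\mathcal J$, then $\lambda_k\ge\lambda/2$. Otherwise $\lambda_k\ge\hmu_j/2$. In both cases $\lambda/(\hmu_j+\lambda)\le3\lambda_k/(\hmu_j+\lambda_k)$. Since $\lambda_{k-1}\le2\lambda_k\le2\hmu_j$, \eqref{eq:wk} gives $\lambda^2/(\hmu_j+\lambda)^2\le27w_k(\hmu_j)$. These terms therefore sum to at most $27\sum_{k\in\mathcal J}\bar T_k$.

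(c) By Lemma~\ref{lem:design}(a) and the min-max principle, $\hS$ has no more eigenvalues above $148\lambda^*$ than $\Sigma$ has above $\lambda^*$. The latter number is at most $4V(\lambda^*)$. Each remaining eigenvalue satisfies
\[
(\hmu_j/\lambda)^a\le t^{-a}\frac{\hmu_j}{148\lambda^*}\le2t^{-a}\frac{\hmu_j}{\hmu_j+\lambda^*}.\qedhere
\]
\end{proof}

The capacity condition and the feature budget enter only through the next lemma.

\begin{lemma}\label{lem:cap}
Under Assumptions~\ref{a1} and \ref{a2}, with probability at least $1-C/\ell$ over the features and inputs, $\hN(\lambda)\le C\ell^4\,\om(V(\lambda))$ for all $\lambda\in\Lambda$.
\end{lemma}

\begin{proof}
Let $\cN_M(s)=\Tr\Sigma(\Sigma+s)^{-1}=\Tr L_M(L_M+s)^{-1}$. The map $X\mapsto X(X+s)^{-1}$ is operator concave. By Jensen's inequality, $\E\cN_M(s)\le\cN(s)$ and $\E[\hN(s)\mid\omega_1,\dots,\omega_M]\le\cN_M(s)$. Apply Markov's inequality at $O(\ell)$ dyadic values of $s$. Doubling $s$ changes each effective dimension by a factor of at most two. So, with probability at least $1-C/\ell$,
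\[
\hN(s)\le C\ell^2\cN_M(s),\qquad \cN_M(s)\le C\ell^2s^{-\gamma}\qquad(n^{-2}\le s\le1).
\]
Fix $\lambda\in\Lambda$ and write $V=V(\lambda)\in[1,n^2]$. Cauchy--Schwarz gives $\cN_M(\lambda)\le\sqrt{MV}$. Also, $\Sigma$ has at most $2\cN_M(s)$ eigenvalues above $s$, and the others sum to at most $2s\cN_M(s)$. Applying Cauchy--Schwarz to the first group and $\lambda\ge1/n$ to the second,
\[
\cN_M(\lambda)\le\sqrt{2\cN_M(s)V}+2ns\,\cN_M(s).
\]
With $s=(V/n^2)^{1/(2-\gamma)}\in[n^{-2},1]$, this is at most $C\ell^2(n^\gamma V^{1-\gamma})^{1/(2-\gamma)}$.
\end{proof}

\subsection{Completion of the Proofs}

We work on the events of Lemmas~\ref{lem:design} and \ref{lem:noise}. Write $B^*,V^*,\cR^*,\hN^*$ for values at $\lambda^*$. By \eqref{eq:QR}, it suffices to bound $\cR(\lambda_{\hk})/\cR^*$, which equals one if $\hk=k^*$.

\paragraph*{Proof of Theorem~\ref{thm:upper}.}
\emph{Case 1: $\hk>k^*$.} Then $B(\hl)\le B^*$, and the threshold is crossed at $\hk$. If $\tau_{\hk}=0$, then $\hV(\hl)\le\hG$. Otherwise \eqref{eq:Tdev} and Lemma~\ref{lem:path}(a) give $\hV(\hl)\le\frac32\bar T_{\hk}\le CB^*$. Since $V\asymp\hV$ and $\hG,\cR^*\ge1$, either way $\cR(\hl)\le C\hG\cR^*$.

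\emph{Case 2: $\hk<k^*$.} Then $V(\hl)\le V^*$. There is no crossing at $k^*$, so $\tau_{k^*}>0$ and $\hV(\lambda^*)>\hG$. Put $t=\hG^{1/2}$. Definition \eqref{eq:Ghat} forces
\[
A(\hN^*)\le t^{p+2}\hV(\lambda^*)\le Ct^{p+2}V^* .
\]
Let $k>\hk$ satisfy $\lambda_k\ge148t\lambda^*$. Since $T_k<\tau_k$ and $\sigma^2\ge1-\epsilon$, \eqref{eq:Tdev} gives $\bar T_k\le2\epsilon E_k+4F_k+2\hV(\lambda_k)$. Bound $E_k$ and $F_k$ by Lemma~\ref{lem:path}(c), with $a=p$ and $a=2p$ respectively. This yields
\[
\bar T_k\le C\ell\big(V^*+t^{-p}A(\hN^*)\big)\le C\ell t^2V^* .
\]
Lemma~\ref{lem:path}(b) now gives $\cR(\hl)\le C\ell^2\hG\cR^*$. In both cases, \eqref{eq:QR} gives $\cQ(\hl)\le C\ell^4\hG$.

It remains to bound $\hG$ on the event of Lemma~\ref{lem:cap}. Fix $\lambda\in\Lambda$ and put $v=\hV(\lambda)$. If $v\le\Gamma_p$, the minimum in \eqref{eq:Ghat} is at most $\Gamma_p$. Otherwise, since $v\asymp V(\lambda)$ and $A(\om(v))/v$ is nonincreasing,
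\[
\frac{A(\hN(\lambda))}{v}\le C\ell^4\frac{A(\om(v))}{v}\le C\ell^4\frac{A(\om(\Gamma_p))}{\Gamma_p}=C\ell^4\Gamma_p^{(p+2)/2}.
\]
As $2/(p+2)\le2/3$, we conclude that $\hG\le C\ell^3\Gamma_p$. \qed

\paragraph*{Proof of Theorem~\ref{thm:nesr}(ii).}
Here $p=1$, and we also assume the event of Lemma~\ref{lem:cap}. Put $N_k=1+\hN(\lambda_{k-1})$. By \eqref{eq:wk}, $E_k+F_k\le C\ell N_k$.

\emph{Case 1: $\hk>k^*$.} The crossing at $\hk$, together with \eqref{eq:tauES} and \eqref{eq:Tdev}, gives $N_{\hk}\le\bar T_{\hk}\le CB^*$. Lemma~\ref{lem:design}(a) gives $V_n\le1+74\hN$. Therefore $V(\lambda_{\hk})\le4V(\lambda_{\hk-1})\le CN_{\hk}$, and $\cR(\lambda_{\hk})\le C\cR^*$.

\emph{Case 2: $\hk<k^*$.} Put $t=\om(1)^{1/3}$. Since $\om(v)\le\om(1)v$ for $v\ge1$, Lemma~\ref{lem:cap} gives $\hN^*\le C\ell^4t^3V^*$. Let $k>\hk$ satisfy $\lambda_k\ge148t\lambda^*$. By \eqref{eq:Tdev}, \eqref{eq:tauES} and Lemma~\ref{lem:path}(c) with $a=1$,
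\[
\bar T_k\le2(\tau_k+F_k)\le C\ell^5N_k\le C\ell^5(V^*+\hN^*/t)\le C\ell^9t^2V^* .
\]
Lemma~\ref{lem:path}(b) and $V(\lambda_{\hk})\le V^*$ give $\cR(\lambda_{\hk})\le C\ell^{10}\Gamma_{ES}\cR^*$. Apply \eqref{eq:QR}. \qed

\section{Conclusion}

The oracle-rate guarantee of NESR cannot be upgraded to an oracle inequality by changing its grid, recalibrating its thresholds without labels, or comparing more pairs. The obstruction is the weight that its discrepancy gives to small eigenvalues. Equation \eqref{eq:Gamma} gives the resulting loss up to logarithms, and a sharp spectral filter removes its polynomial part.

The results have three limitations. The upper bounds assume homoscedastic Gaussian noise and hold with probability $1-O(1/\log n)$, rather than at an arbitrary confidence level. The hard problems depend on $n$ and have growing input dimension. Finally, Corollary~\ref{cor:smooth} shows that a polynomial loss persists for well-specified targets, but we have not determined its exact exponent under every prescribed source condition.

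\end{document}
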